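# Unsupervised Ensemble Learning from Agreement Rates via Ising Model Approximation at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for combining classifiers without labels use only the rates at which pairs of classifiers agree. Classifiers can agree because they follow the truth or because they follow one another. We prove that agreement rates separate these two causes in the Ising ensemble model of Zhang and Cai, provided the dependence is positive after reversing some classifiers. The dependency graph is unknown and arbitrary, with maximum degree $\Delta$, and the temperature is any positive constant. Once the number $d_0$ of experts exceeds a constant multiple of $\Delta$, the agreement rates determine the experts, their optimal weights and the whole graph. A polynomial-time algorithm recovers all three. This condition is sharp up to the constant, and the agreement rates retain a fraction $1-O(\Delta/d_0)$ of the Fisher information in fully labeled data. The key is a dimension-free approximation theorem: a zero-field ferromagnet with $k$ hidden nodes, whose nonzero couplings to visible nodes are bounded below, has a marginal within $O(k)$ nats of a fully visible Ising model.

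## 1 Introduction

Unsupervised ensemble learning asks how to find the reliable members of an ensemble, and how to weight them, when no true labels are available. The basic evidence is pairwise agreement, and sometimes it is the only evidence. A hospital may release co-occurrence counts but no patient records, and a crowdsourcing platform may send each task to only two workers. The difficulty is that a sparse network of classifiers that copy one another can reach a strong consensus unrelated to the truth. Such a *herd* can produce a much larger eigenvalue in the agreement matrix than the experts do.

Dawid and Skene (1979) and Parisi et al. (2014) exclude herds by assuming conditional independence. Jaffe et al. (2016) allow groups of classifiers that depend on one another through latent variables. Ratner et al. (2019) and Fu et al. (2020) work with a known dependency graph. The closest result for an unknown graph is due to Varma et al. (2019), who apply robust PCA to the inverse covariance matrix. Their main theorems assume disjoint clusters of sources, an edge from every source to the label, and irrepresentability. Their identifiability condition asks for order $\Delta^2$ sources. On a general graph with cycles, the inverse covariance of an Ising model is no longer sparse. Nussbaum and Giesen (2019) treat conditionally Gaussian latent variables, for which the marginal is exactly an Ising model. Balasubramanian et al. (2026) use Ising models for language-model judges and fit them by EM.

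Other methods for general graphs use more than pairwise statistics. Bresler et al. (2018) learn ferromagnets with hidden nodes using the GHS inequality. They need full samples and a bound on the total coupling at each hidden node, which here would bound $d_0$. Even without hidden nodes, recovering general models from sufficient statistics is computationally hard (Bresler et al., 2014; Montanari, 2015). The algorithm of Jayakumar et al. (2026) uses moments whose order grows with the interaction strength and the required accuracy.

Zhang and Cai (2018) proposed replacing the law of the votes by its best Ising approximation and reading the experts from that approximation. In their model the approximation is a function of the agreement rates alone. They assume that the label has the largest degree by a margin of two, that no two experts are adjacent, and that an incoherence condition holds. Their argument rests on a closed form for the approximation, which is incorrect (Remark 1). It therefore leaves open whether the approximation is accurate and whether it determines the experts.

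In this paper we answer both questions for positively dependent ensembles. The approximation error is bounded independently of the ensemble size, the graph and the strength of dependence (Theorem 3.1). When $d_0$ is at least a constant multiple of $\Delta$, a short sequence of convex programs recovers the entire model from the agreement rates (Theorem 3.2). Recovery can be impossible when $d_0=\Delta+1$ (Proposition 2). Experts may be adjacent, herds may be arbitrarily large, and neither incoherence nor correlation decay is assumed. To our knowledge, even identifiability from agreement rates was not known in this setting.

Section 2 states the problem. Section 3 develops the approximation and the pruning algorithm. Section 4 treats prediction and statistical efficiency, and Section 5 gives examples and limitations. Proofs are in the Appendix.

## 2 Problem formulation

Let $f_0\in\{\pm1\}$ be the true label of a random instance, and let $f=(f_1,\dots,f_p)\in\{\pm1\}^p$ be the votes. The model of Zhang and Cai is

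$$
P(f_0,f)\propto\exp\Big\{\theta_0f_0+f_0\sum_s w_sf_s+\sum_{s<t}J_{st}f_sf_t\Big\}.\tag{2.1}
$$

The expert set is $\mathcal N_0=\{s:w_s\neq0\}$, and $d_0=|\mathcal N_0|$. The Bayes classifier is $f_B=\operatorname{sgn}(\theta_0+w\cdot f)$. Replacing $(\theta_0,w)$ by $(-\theta_0,-w)$ only renames the classes, so all recovery statements are understood up to this sign.

Coupling matrices are symmetric with zero diagonal. We write $\langle J,B\rangle=\sum_{s<t}J_{st}B_{st}$ and $\|J\|^2=\langle J,J\rangle$. For vectors, $\|\cdot\|$ is the Euclidean norm. Define

$$
\mu_{J,h}(z)=\exp\Big\{\sum_{s<t}J_{st}z_sz_t+h\cdot z-A(J,h)\Big\},\qquad z\in\{\pm1\}^p.
$$

The *width* of $(J,h)$ is $\max_s(|h_s|+\sum_t|J_{st}|)$. We call $(J,h)$ a *ferromagnet* if all its entries are nonnegative.

Fix $0<\alpha\le\lambda$ and an integer $1\le\Delta<p$, all known to the algorithm. Let $\mathcal M$ be the class of pairs $(J,w)$ with the following properties.

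- **(P1) Positive dependence.** There is an unknown $\sigma\in\{\pm1\}^p$ with $\sigma_sw_s\ge0$ and $\sigma_s\sigma_tJ_{st}\ge0$ for all $s,t$.
- **(P2) Interaction strength.** The width of $(J,w)$ is at most $\lambda$, and $|w_s|\ge\alpha$ for every expert.
- **(P3) Sparsity.** Every row of $J$ has at most $\Delta$ nonzero entries.

Property (P1) allows experts that are worse than chance. The constant $\lambda$ may be arbitrarily large, which is what we mean by *any temperature*. The degree of the hidden node is unrestricted.

The variables $z_s=f_0f_s$ record which votes are correct. Their law is $\mu=\mu_{J,w}$, and they are independent of $f_0$. Let $m$ and $\Sigma$ be their mean and covariance. The *agreement matrix* is

$$
\rho=\mathbb E[ff^\top]=mm^\top+\Sigma .
$$

Our input is a symmetric matrix $\widehat\rho$ with unit diagonal and a number $\epsilon>0$ such that $|\widehat\rho_{st}-\rho_{st}|\le\epsilon$ for all $s,t$. Put

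$$
\nu=p\Delta\epsilon^2 .
$$

If each pair votes on $n$ independent instances, Hoeffding's inequality gives $\epsilon^2=2\log(2p^2/\gamma)/n$ with probability at least $1-\gamma$. Different pairs may see different instances.

The pruning step estimates $\mathcal N_0$, $w$ and $J$ from $\widehat\rho$. The predicting step estimates $f_B$. Throughout, $C$ and $c$ denote positive constants that depend only on $(\alpha,\lambda)$. The constant $K$ is chosen last, and $C,c$ do not depend on it.

## 3 Pruning step

### 3.1 Ising model approximation

We first compare a ferromagnet with a system of independent spins. The inequality $\Sigma h\le m$ below is a classical consequence of the GHS inequality. We obtain (3.1) by sharpening it.

**Lemma 3.1.** *Let $(J,h)$ be a ferromagnet with mean $m$ and covariance $\Sigma$. Then $\Sigma h\le m$ entrywise. For every $g\in\mathbb R^p$ that vanishes wherever $h$ does,*

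$$
A(J,g)-A(J,h)\le\sum_{s:h_s>0}\frac{m_s}{\tanh h_s}\log\frac{\cosh g_s}{\cosh h_s}.\tag{3.1}
$$

*In particular, if $\beta>0$ and $x$ is supported on $\{s:h_s\ge\beta\}$, then*

$$
\log\mathbb E_{J,h}\,e^{x\cdot(z-m)}\le\frac{\|x\|^2}{2\tanh\beta}.\tag{3.2}
$$

The next theorem needs no sparsity and no upper bound on any coupling.

**Theorem 3.1.** *Consider the marginal law*

$$
P(z)\propto\sum_{y\in\{\pm1\}^k}\exp\Big\{\sum_{s<t}J_{st}z_sz_t+\sum_{a=1}^k y_a\,w^a\cdot z+\sum_{a<b}\Gamma_{ab}y_ay_b\Big\},
$$

*where $J,\Gamma\ge0$ and each $w^a\ne0$ has entries in $\{0\}\cup[\alpha,\infty)$. Let $h=\sum_aw^a$, let $m$ be the mean of $\mu_{J,h}$, and put*

$$
J^\circ_{st}=J_{st}+\sum_a\frac{w^a_sw^a_t}{w^a\cdot m}\qquad(s\ne t).
$$

*Then, for every $z$,*

$$
P(z)\le\big(6\coth(\alpha/2)\big)^k\,\mu_{J^\circ,0}(z).
$$

*Hence the best Ising approximation $Q$ satisfies $\mathrm{KL}(P\|Q)\le k\log(6\coth(\alpha/2))$.*

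For $k=1$ we have $P=\frac12(\mu_{J,w}+\mu_{J,-w})$, so

$$
\mathrm{KL}(\mu_{J,w}\|\mu_{J^\circ,0})\le\log\big(12\coth(\alpha/2)\big).\tag{3.3}
$$

**Remark 1.** For three conditionally independent experts of weight $\alpha$, the formula in Theorem 3.1 of Zhang and Cai gives a triangle whose couplings satisfy $\tanh\tilde\theta=t:=\tanh^2\alpha$. This triangle has pair correlation $(t+t^2)/(1+t^3)>t$. The best approximation must match the true correlation, which is $t$. We therefore use their idea but none of their results.

### 3.2 Neighborhood selection

By (P1), the entrywise absolute value of $\rho$ is the agreement matrix of the ferromagnet $(|J|,|w|)$. Our procedure uses only $|\widehat\rho|$ until its last line, where signs are restored. Until then, $J,w,\mu,m,\Sigma,\rho$ refer to this ferromagnet. Set $R_{ss}=1$ and $R_{st}=\max(|\widehat\rho_{st}|-\epsilon,0)$ for $s\neq t$, so that

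$$
0\le\rho_{st}-R_{st}\le2\epsilon.\tag{3.4}
$$

For a guess $u$ of $m$, define the concave function

$$
\mathcal L_u(J',h')=\langle J',R\rangle+h'\cdot u-A(J',h').
$$

All maximizations below are carried out to additive accuracy $\nu$. All means and covariances of fitted models are computed to accuracy $\epsilon$.

Let $\Lambda=\lambda\coth\alpha$. Let $\widetilde J$ maximize $\mathcal L_0(J',0)$ over zero-field ferromagnets of width at most $\Lambda$. This is the fitted Ising approximation.

For any $J'\ge0$, its *diffuse part* $J'_\flat$ is obtained by setting the $\Delta$ largest entries of each row to zero. This matrix need not be symmetric. Theorem 3.1 suggests that the hidden node appears as many small couplings, so that $\widetilde J_\flat f\approx wf_0$. We therefore select

$$
\mathcal S=\big\{s:(\widetilde J_\flat R\widetilde J_\flat^\top)_{ss}\ge\alpha^2/4\big\}.\tag{3.5}
$$

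### 3.3 Neighborhood selection correctness

To justify (3.5), we convert divergence into parameter error. The test functions in part (a) below are related to interaction screening (Vuffray et al., 2016). The reduction to weakly coupled blocks in part (b) follows an idea of Dagan et al. (2021).

**Lemma 3.2.** *Let $(J,h)$ and $(J',h')$ have width at most $\Lambda$.*

*(a) If $F=\sum_{s<t}B_{st}z_sz_t+b\cdot z$ and $m$ is the mean of $\mu_{J,h}$, then*

$$
\|B\|^2+\|Bm+b\|^2\le4e^{16\Lambda}\operatorname{Var}_{J,h}F .
$$

*(b) We have*

$$
\|J'-J\|^2+\mathbb E_{J,h}\|(J'-J)z+h'-h\|^2\le C\,\mathrm{KL}(\mu_{J,h}\|\mu_{J',h'}).
$$

Write $D(J',h')=\mathrm{KL}(\mu\|\mu_{J',h'})$.

**Lemma 3.3.** *For every ferromagnet $(J',h')$ of width at most $\Lambda$,*

$$
\mathbb E_\mu\|h'+J'_\flat z-w\|^2\le C\Delta\,D(J',h').
$$

**Proposition 1.** *For every model in $\mathcal M$ and every $\epsilon\le c$,*

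$$
|\mathcal S\,\triangle\,\mathcal N_0|\le C\Delta(1+\nu+\epsilon d_0).
$$

With accurate agreement rates, one Ising fit thus misclassifies only $O(\Delta)$ members of the ensemble, however large $p$ and $d_0$ are.

### 3.4 Reconstruction of $\mathcal N_0$

We now remove the remaining errors. First estimate $m$ by

$$
\widetilde m_s=\operatorname*{median}_{(t,t')\in\mathcal S^2}\sqrt{R_{st}R_{st'}/R_{tt'}},\tag{3.6}
$$

where a ratio with zero denominator is read as zero. This is the triplet estimator of Fu et al. (2020), with the median used by Chen et al. (2021). Here there may be no conditionally independent triplet, but Lemma 3.1 shows that most triplets in (3.6) are nearly uncorrelated given the label.

**Lemma 3.4.** *If $|\mathcal S\triangle\mathcal N_0|\le d_0/100$ and $1/d_0+\epsilon\le c$, then $|\widetilde m_s-m_s|\le C(m_s/d_0+\epsilon)$ for every $s$.*

Each round of the algorithm fits a model with a field and then moves the diffuse part of its couplings into the field. In the later rounds, the fitted covariance corrects the bias of $\widetilde m$.

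**Algorithm 1: Pruning step.**

*Data:* $\widehat\rho,\epsilon$. *Result:* $\widehat{\mathcal N}_0,\widehat w,\widehat J$.

1. Compute $\mathcal S$ and $\widetilde m$. Set $h=\bar w=\alpha\mathbf 1_{\mathcal S}$ and $r=2\lambda|\mathcal S|^{1/2}$.
2. While $r^2\ge\sqrt K\Delta\nu$, do the following.
   - (a) Set $T=\{s:h_s\ge\alpha/2\}$ and $u=\widetilde m$. If $r^2\le\Delta$, replace $u_T$ by $\Omega\mathbf 1/\sqrt{\mathbf 1^\top\Omega\mathbf 1}$. Here $\Omega=(R-\Sigma')_{TT}$, and $\Sigma'$ is the covariance of the previous fit.
   - (b) Let $(J',h')$ maximize $\mathcal L_u$ over ferromagnets of width at most $\lambda$ with $\|h'-\bar w\|\le r$ and $\sum_{s\notin T}h'_s\le64r^2/\alpha$.
   - (c) Set $h\leftarrow h'$, $\bar w\leftarrow h'+J'_\flat\widetilde m$ and $r\leftarrow r/2$.
3. Let $o$ maximize $\widetilde m_o$. Return

$$
\widehat{\mathcal N}_0=\{s:\bar w_s\ge\alpha/2\},\qquad
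\widehat w_s=\operatorname{sgn}(\widehat\rho_{so})\,\bar w_s\mathbf 1\{s\in\widehat{\mathcal N}_0\},\qquad
\widehat J_{st}=\operatorname{sgn}(\widehat\rho_{st})J'_{st}.
$$

The following is our main result.

**Theorem 3.2.** *There is $K=K(\alpha,\lambda)$ with the following property. If $(J,w)\in\mathcal M$ and*

$$
d_0\ge K\Delta(1+p\Delta\epsilon^2),\tag{3.7}
$$

*then the output of Algorithm 1 satisfies*

$$
\|\widehat J-J\|^2+\frac{\|\widehat w-w\|^2+|\widehat{\mathcal N}_0\triangle\mathcal N_0|}{\Delta}\le Kp\Delta\epsilon^2 .
$$

*The algorithm has a randomized implementation with failure probability $\gamma$ and running time polynomial in $p$, $1/\epsilon$ and $\log(1/\gamma)$. The degree of the polynomial is an absolute constant.*

**Corollary 3.1.** *If $(J,w)\in\mathcal M$ has $d_0\ge2K\Delta$, then $(J,\pm w)$ are the only members of $\mathcal M$ with its agreement matrix. The competing model may have any number of experts, including none.*

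**Remark 2.** Suppose $d_0\ge2K\Delta$. Then order $p\Delta^2\log p$ instances per pair suffice to recover $\mathcal N_0$ exactly. If $d_0$ is proportional to $p$, order $\Delta^2\log p$ instances per pair suffice to recover it up to any fixed fraction of errors.

## 4 Predicting step

### 4.1 Bayes classifier estimation

The class prior does not affect $\rho$, but $\mathbb Ef_s=\tanh(\theta_0)\,\mathbb Ez_s$. Suppose that $|\theta_0|\le\lambda$ and that we have estimates $\bar f_s$ within $\epsilon$ of $\mathbb Ef_s$. Let $m'$ be the mean of the last fit in Algorithm 1. Define $\tanh\widehat\theta_0$ by clipping $\bar f_o/m'_o$ to $[-\tanh\lambda,\tanh\lambda]$, and put $\widehat f_B=\operatorname{sgn}(\widehat\theta_0+\widehat w\cdot f)$.

**Theorem 4.1.** *Under these assumptions and those of Theorem 3.2, there is $K'=K'(\alpha,\lambda)$ such that, on a new instance,*

$$
P(\widehat f_B\ne f_0)-P(f_B\ne f_0)\le K'e^{-cd_0}\sqrt{p\Delta}\,\epsilon .
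$$

### 4.2 Comparison with labeled data

Fix the graph, and let $\vartheta$ collect the nonzero entries of $(J,w)$. Let $I_{\rm lab}$ be the Fisher information about $\vartheta$ in one labeled record $(f_0,f)$. Let $V$ be the covariance matrix of $(f_sf_t)_{s<t}$, and define

$$
I_{\rm agr}=G^\top V^{-1}G,\qquad G=\partial(\rho_{st})_{s<t}/\partial\vartheta .
$$

When invertible, $I_{\rm agr}$ is the inverse asymptotic covariance of the optimally weighted moment estimator based on the agreement rates of $n$ complete unlabeled records (Hansen, 1982).

**Theorem 4.2.** *For every model in $\mathcal M$ with $d_0\ge1$,*

$$
(1-C\Delta/d_0)\,I_{\rm lab}\preceq I_{\rm agr}\preceq I_{\rm lab}.
$$

Discarding the labels and all statistics other than the agreement rates therefore loses a vanishing fraction of the information as $d_0/\Delta\to\infty$.

The diagonal entries of $I_{\rm lab}$ are at most one. On a $\Delta$-regular graph, the labeled Cramér–Rao bound for $\|\widehat J-J\|^2$ is thus at least $p\Delta/(2n)$. Theorem 3.2 attains this order up to a factor $\log p$, without knowing the graph.

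## 5 Examples and limitations

**A herd that defeats the leading eigenvector.** Take $d_0$ conditionally independent experts. Add a separate square grid of $N$ non-experts at a fixed low temperature. The average correlation in the grid stays bounded away from zero. For $N\gg d_0$, the leading eigenvector of $\rho$ is therefore supported on the grid, and the vote it defines is independent of $f_0$. Here $\Delta=4$, so Corollary 3.1 identifies a constant number of experts however large $N$ is.

**The degree condition is needed.** The next example has $d_0=\Delta+1$, one less than Zhang and Cai require.

**Proposition 2.** *Let $\lambda\ge2\log2\cdot\cosh^2\alpha$ and $p\ge2\Delta+2$. Then $\mathcal M$ contains two models with the same agreement matrix and disjoint expert sets of size $\Delta+1$.*

**The approximation theorem needs positivity.**

**Proposition 3.** *In Theorem 3.1, take $k=2$, $J=0$ and $w^1=w^2=\alpha\mathbf 1$. For a suitable $\Gamma_{12}<0$, every Ising model $Q$ has $\mathrm{KL}(P\|Q)\ge cp-\log4$.*

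We do not know whether Corollary 3.1 holds without (P1). We also do not know whether $O(\log p)$ instances per pair suffice for exact recovery at low temperature. Our constants grow exponentially with $\lambda$ and have not been optimized. As in Zhang and Cai, the model gives each classifier equal sensitivity and specificity.

## References

- Balasubramanian, K., Podkopaev, A. and Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
- Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. *NeurIPS*.
- Bresler, G., Koehler, F., Moitra, A. and Mossel, E. (2018). Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.
- Chen, M., Cohen-Wang, B., Mussmann, S., Sala, F. and Ré, C. (2021). Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. *AISTATS*.
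- Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.
- Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.
- Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.
- Fu, D., Chen, M., Sala, F., Hooper, S., Fatahalian, K. and Ré, C. (2020). Fast and three-rious: speeding up weak supervision with triplet methods. *ICML*.
- Griffiths, R. B., Hurst, C. A. and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.* 11.
- Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.
- Jaffe, A., Fetaya, E., Nadler, B., Jiang, T. and Kluger, Y. (2016). Unsupervised ensemble learning with dependent classifiers. *AISTATS*.
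- Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y. and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.
- Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22.
- Kelly, D. G. and Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9.
- Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.* 9.
- Nussbaum, F. and Giesen, J. (2019). Ising models with latent conditional Gaussian variables. arXiv:1901.09712.
- Parisi, F., Strino, F., Nadler, B. and Kluger, Y. (2014). Ranking and combining multiple predictors without labeled data. *PNAS* 111.
- Ratner, A., Hancock, B., Dunnmon, J., Sala, F., Pandey, S. and Ré, C. (2019). Training complex models with multi-task weak supervision. *AAAI*.
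- Varma, P., Sala, F., He, A., Ratner, A. and Ré, C. (2019). Learning dependency structures for weak supervision models. arXiv:1903.05844.
- Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
- Zhang, L. and Cai, T. (2018). Unsupervised ensemble learning via Ising model approximation with application to phenotyping prediction. arXiv:1810.06376.

## A Appendix

Write $z^U=\prod_{s\in U}z_s$. We use four published facts.

**(F1)** (Kelly and Sherman, 1968.) In a ferromagnet, $\mathbb Ez^U\ge0$ and $\operatorname{Cov}(z^U,z^V)\ge0$ for all $U,V$.

Moments are therefore nondecreasing in the parameters. In particular $\Sigma\ge0$ entrywise, $m_s\ge\tanh h_s$ and $\rho_{st}\ge\tanh J_{st}$. Expanding $e^{g\cdot z}=\prod_s(\cosh g_s+z_s\sinh g_s)$ also gives $A(J,g)\le A(J,|g|)$.

**(F2)** (The GHS inequality; Griffiths et al., 1970.) In a ferromagnet, $\partial^2m_s/\partial h_t\partial h_{t'}\le0$ for all $s,t,t'$.

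**(F3)** (Föllmer, 1982.) If $\max_s\sum_t|J_{st}|\le1/2$, then $\|\Sigma\|_{\rm op}\le2$ for every field.

**(F4)** (Jerrum and Sinclair, 1993.) For $J\ge0$, one can compute $A(J,0)$ to additive accuracy $\eta$, with probability $1-\gamma$, in time polynomial in $p$, $1/\eta$ and $\log(1/\gamma)$.

Adding one spin with couplings $h$ extends (F4) to all fields $h\ge0$.

### A.1 Proof for Lemma 3.1

By (F2), the mean of $z_s$ under the field $th$ is concave in $t\ge0$. It vanishes at $t=0$, so its derivative at $t=1$ is at most its value there. This says $(\Sigma h)_s\le m_s$.

Now suppose $h_s>0$. Let $a(t)=\tanh(th_s)$. Let $b(t)$ be the mean of $z_s$ under the field $th$ with its $s$-th coordinate set to zero. The mean under the full field is $(a+b)/(1+ab)$.

At $t=1$, the first paragraph gives $0\le b'\le b$. Also $a'=\zeta a$, where $\zeta=h_s(1-a^2)/a\ge1-a^2$. Hence

$$
(\Sigma h)_s=\frac{(1-b^2)a'+(1-a^2)b'}{(1+ab)^2}\le\zeta\,\frac{a+b}{1+ab}=\zeta m_s .
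$$

Write $a_s=\tanh h_s$ and $q_s=m_s(1-a_s^2)/a_s$. We have shown that $(\Sigma h)_s\le q_sh_s$.

Let $S$ be the support of $h$. Since $\Sigma\ge0$ entrywise and $2x_sx_t\le x_s^2h_t/h_s+x_t^2h_s/h_t$, every $x$ supported on $S$ satisfies

$$
x^\top\Sigma x\le\sum_{s\in S}q_sx_s^2 .
$$

Regard $A$ as a function of the coordinates $\log\cosh h_s$, $s\in S$. Its gradient is $(m_s/a_s)$, and its Hessian has entries $(\Sigma_{st}-q_s\mathbf 1\{s=t\})/(a_sa_t)$. The last display holds for every field with support $S$, so this function is concave on $(0,\infty)^S$.

The tangent inequality gives (3.1) when $g$ is positive on $S$. Continuity and (F1) extend it to all $g$. Finally, take $g=h+x$ and use $(\log\cosh)''\le1$ and $m_s\le1$ to obtain (3.2). ∎

### A.2 Proof for Theorem 3.1

Put $L_a=w^a\cdot z$ and $M_a=w^a\cdot m>0$. Keeping only $y=\mathbf 1$ shows that the normalizing constant of $P$ is at least $\exp\{A(J,h)+\sum_{a<b}\Gamma_{ab}\}$. Since $\Gamma\ge0$ and $|L_a|\le L_a^2/(2M_a)+M_a/2$,

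$$
P(z)\le2^k\exp\Big\{\sum_{s<t}J_{st}z_sz_t+\sum_a\Big(\frac{L_a^2}{2M_a}+\frac{M_a}2\Big)-A(J,h)\Big\}=2^kI\,\mu_{J^\circ,0}(z),
$$

where $I$ is the sum of the exponential over $z$. The Hubbard–Stratonovich identity $e^{L^2/(2M)}=\sqrt{M/2\pi}\int e^{tL-Mt^2/2}dt$ gives

$$
I=\int_{\mathbb R^k}\exp\Big\{A\Big(J,\sum_at_aw^a\Big)-A(J,h)-\sum_a\frac{M_a(t_a^2-1)}2\Big\}\prod_a\sqrt{\frac{M_a}{2\pi}}\,dt_a .
$$

For $h_s>0$, convexity gives

$$
\log\cosh\Big(\sum_at_aw^a_s\Big)\le\sum_a\frac{w_s^a}{h_s}\log\cosh(t_ah_s).
$$

By (3.1), the exponent in $I$ is therefore at most $-\sum_a\sum_{s:h_s>0}w_s^am_s\varphi_{h_s}(|t_a|)$, where

$$
\varphi_\beta(t)=\int_1^t\psi(v)\,dv,\qquad\psi(v)=v-\frac{\tanh(v\beta)}{\tanh\beta}.
$$

The function $\psi$ is convex on $[0,\infty)$, with $\psi(0)=\psi(1)=0$ and $\psi(1/2)=-\frac12\tanh^2(\beta/2)$. Put $\kappa=\tanh^2(\alpha/2)$. For $\beta\ge\alpha$, convexity yields

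$$
\psi(v)\ge\kappa(v-1)\quad(v\ge1),\qquad\psi(v)\le-\kappa\min(v,1-v)\quad(0\le v\le1).
$$

Integration gives $\varphi_\beta(t)\ge\kappa(t-1)^2/4$ for all $t\ge0$. Thus

$$
I\le\prod_a2\sqrt{\frac{M_a}{2\pi}}\int_{\mathbb R}e^{-\kappa M_a(t-1)^2/4}dt=\big(2\sqrt{2/\kappa}\big)^k .
$$

The claim follows because $4\sqrt2<6$. ∎

### A.3 Proof for Lemma 3.2

**(a)** For $|U|\in\{1,2\}$, define

$$
g_U(z)=\frac{z^U}{2^{|U|}\,\mu_{J,h}(z_U\mid z_{U^c})}.
$$

For any function $\phi=\sum_W\phi_Wz^W$, conditioning on $z_{U^c}$ gives

$$
\mathbb E[g_U\phi]=\sum_{W\supseteq U}\phi_W\,\mathbb Ez^{W\setminus U}.
$$

In particular $\mathbb Eg_U=0$, $\mathbb E[g_{\{s,t\}}F]=B_{st}$ and $\mathbb E[g_{\{s\}}F]=(Bm+b)_s$. Moreover,

$$
\sum_U|\mathbb E[g_U\phi]|\le N(\phi):=\sum_W2^{|W|}|\phi_W| .
$$

The norm $N$ is submultiplicative, and $N(z^V/2^{|V|})=1$. For $|V|\le2$, the function $1/\mu_{J,h}(z_V\mid z_{V^c})$ is a sum of at most four exponentials. Each exponent is the change in log-probability caused by flipping a subset of $V$. It has degree at most two, and its coefficients have absolute sum at most $4\Lambda$. Its $N$-norm is thus at most $16\Lambda$, and $N(g_V)\le4e^{16\Lambda}$.

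The Gram matrix of the $g_U$ therefore has absolute row sums, and hence operator norm, at most $4e^{16\Lambda}$. With $x_U=\mathbb E[g_UF]$,

$$
\|x\|^2=\operatorname{Cov}\Big(\sum_Ux_Ug_U,F\Big)\le2e^{8\Lambda}\|x\|\sqrt{\operatorname{Var}F}.
$$

This proves (a).

**(b)** Take $B=J'-J$ and $b=h'-h$. Let the subscript $t$ refer to the model $(J+tB,h+tb)$. The divergence equals

$$
D=\int_0^1(1-t)\operatorname{Var}_tF\,dt,
$$

so (a) gives $\|B\|^2\le CD$.

Suppose first that $|J|$ and $|J'|$ have row sums at most $1/2$. By (F3),

$$
\|dm_t/dt\|^2=\|\operatorname{Cov}_t(z,F)\|^2\le2\operatorname{Var}_tF .
$$

Since $\int_0^{1/2}\operatorname{Var}_tF\,dt\le2D$, we have $\|m_t-m_0\|^2\le2D$ for all $t\le1/2$. Also, some $t\le1/2$ has $\operatorname{Var}_tF\le4D$. Applying (a) at this $t$ and using $\|B\|_{\rm op}\le1$ gives $\|Bm_0+b\|^2\le CD$. By (F3) again,

$$
\mathbb E_0\|Bz+b\|^2\le\|Bm_0+b\|^2+4\|B\|^2\le CD .
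$$

In general, partition the nodes into $\lceil4\Lambda\rceil$ blocks so as to minimize the total weight of $|J|+|J'|$ inside blocks. Each node has weight at most $1/2$ inside its own block, since otherwise moving it would reduce the total.

Fix a block $V$ and condition on $z_{V^c}$. Both conditional models have width at most $\Lambda$ and fall under the previous case. Their local fields differ by $(Bz+b)_V$. By the chain rule, their divergence has expectation at most $D$ under $\mu_{J,h}$. Hence $\mathbb E_0\|(Bz+b)_V\|^2\le CD$. Summing over the blocks proves (b). ∎

### A.4 Proof for Lemma 3.3

Fix a row, and let $j,j'$ be that row of $J,J'$. Put $x=j'-j$. Let $U$ be the support of $j$, and let $V$ be the $\Delta$ positions removed from $j'$. The corresponding row of $J'-J-J'_\flat$ is $x_V-j_{U\setminus V}$.

We have $|V\setminus U|\ge|U\setminus V|$, and $V$ holds the largest entries of $j'$. Therefore

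$$
\|j_{U\setminus V}\|_1\le\|x_{U\setminus V}\|_1+\|j'_{U\setminus V}\|_1\le\|x_{U\setminus V}\|_1+\|x_{V\setminus U}\|_1 .
$$

The row thus has $\ell_1$ norm at most $3\sqrt\Delta\|x\|$. Summing over rows gives

$$
\|(J'-J-J'_\flat)z\|^2\le18\Delta\|J'-J\|^2\qquad\text{for all }z\in\{\pm1\}^p.
$$

Now apply Lemma 3.2(b). ∎

### A.5 Proof for Proposition 1

For every $u$, the definition of $\mathcal L_u$ gives

$$
D(J',h')=\mathcal L_u(J,w)-\mathcal L_u(J',h')+\langle J'-J,R-\rho\rangle+(h'-w)\cdot(u-m).\tag{A.1}
$$

Let $(J',h')$ be a ferromagnet of width at most $\Lambda$. By (3.4), pairs with $J_{st}=0$ contribute nonpositively to $\langle J'-J,R-\rho\rangle$. There are at most $p\Delta/2$ other pairs. By Cauchy–Schwarz and Lemma 3.2(b),

$$
\langle J'-J,R-\rho\rangle\le\sqrt{2\nu}\,\|J'-J\|\le\tfrac12D(J',h')+C\nu.\tag{A.2}
$$

Take $J^\circ$ from Theorem 3.1 with $k=1$, or $J^\circ=J$ if $w=0$. By (F1), $w\cdot m\ge\|w\|_1\tanh\alpha$. Consequently $J^\circ$ has width at most $\Lambda$, and $\langle J^\circ-J,\rho-R\rangle\le\Lambda\epsilon d_0$.

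Apply (A.1) to $(\widetilde J,0)$ and $(J^\circ,0)$ and subtract. The near-optimality of $\widetilde J$ gives

$$
D(\widetilde J,0)\le D(J^\circ,0)+\nu+\langle\widetilde J-J,R-\rho\rangle+\Lambda\epsilon d_0 .
$$

By (3.3) and (A.2), $D(\widetilde J,0)\le C(1+\nu+\epsilon d_0)$.

Put $X_s=(\widetilde J_\flat z)_s$. The score in (3.5) lies between $\mathbb EX_s^2-2\epsilon\Lambda^2$ and $\mathbb EX_s^2$. Assume $2\epsilon\Lambda^2\le\alpha^2/4$.

- If $s\in\mathcal S\setminus\mathcal N_0$, then $w_s=0$ and $\mathbb EX_s^2\ge\alpha^2/4$.
- If $s\in\mathcal N_0\setminus\mathcal S$, then $w_s\ge\alpha$ and $\mathbb EX_s^2\le\alpha^2/2$.

In both cases $\mathbb E(X_s-w_s)^2\ge(1-2^{-1/2})^2\alpha^2$. Lemma 3.3 completes the proof. ∎

### A.6 Proof for Lemma 3.4

Lemma 3.1 gives $\sum_{t\in\mathcal N_0}\Sigma_{st}\le m_s/\alpha$ for every $s$. Call an expert $t$ *close to* $s$ if $\Sigma_{st}>20m_s/(\alpha d_0)$. At most $d_0/20$ experts are close to any given node.

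Fix $s$. Call $(t,t')\in(\mathcal S\cap\mathcal N_0)^2$ *good* if neither $t$ nor $t'$ is close to $s$, and $t'$ is not close to $t$. The number of good pairs is at least

$$
(0.99^2-0.15)d_0^2>|\mathcal S|^2/2 .
$$

For a good pair, $m_t,m_{t'}\ge\tanh\alpha$. Use $\rho=mm^\top+\Sigma$ and (3.4). The nonnegative numbers $R_{st}/m_t$ and $R_{st'}/m_{t'}$ are both within $C(m_s/d_0+\epsilon)$ of $m_s$, and so is their geometric mean. Also $R_{tt'}/(m_tm_{t'})$ is within $C(1/d_0+\epsilon)$ of one.

A strict majority of the terms in (3.6) therefore satisfy the claimed bound, and so does their median. ∎

### A.7 Proof for Theorem 3.2 and Corollary 3.1

Since $d_0\le p$, condition (3.7) implies

$$
\frac1{d_0}\le\frac1{K\Delta},\qquad\epsilon\le\frac1{\sqrt K\Delta}.\tag{A.3}
$$

Proposition 1 gives $|\mathcal S\triangle\mathcal N_0|\le Cd_0/\sqrt K$. For large $K$, Lemma 3.4 applies.

We prove by induction that, whenever the loop condition is tested,

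$$
\|\bar w-w\|\le r,\qquad\|h-w\|\le4r,\qquad D(\text{previous fit})\le r^2/\Delta.\tag{A.4}
$$

The last inequality is required only after the first round.

Initially, $\bar w=h$ and $w$ have entries in $[0,\lambda]$, and $|\mathcal S\cup\mathcal N_0|\le4|\mathcal S|$. The first two inequalities follow. By (3.7), the initial $r^2$ exceeds both $\Delta$ and $\sqrt K\Delta\nu$. So the first round runs and needs no previous fit.

Now assume (A.4) at the start of a round. The loop condition gives

$$
\nu\le K^{-1/2}r^2/\Delta,\qquad\epsilon\sqrt p\le K^{-1/4}r/\Delta.\tag{A.5}
$$

**Step 1: the true model is feasible.** Every $s\in T\triangle\mathcal N_0$ has $|h_s-w_s|\ge\alpha/2$. Hence $|T\triangle\mathcal N_0|\le64r^2/\alpha^2$. Since $r^2\le Cd_0$, we also have $|T|\le Cd_0$.

For $s\in\mathcal N_0\setminus T$, we have $w_s\le w_s^2/\alpha\le4(w_s-h_s)^2/\alpha$. Thus $\sum_{s\notin T}w_s\le64r^2/\alpha$. Together with (A.4), this shows that $(J,w)$ is feasible in line 2(b).

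**Step 2: the error of $u$.** We claim that

$$
\|u_T-m_T\|\le C\Big(\frac r{\sqrt{\Delta d_0}}+\epsilon\sqrt{d_0}\Big).\tag{A.6}
$$

If $r^2>\Delta$, this follows from Lemma 3.4 and $|T|\le Cd_0$.

Otherwise put $\delta=r/\sqrt\Delta\le1$. Let $\mu'$ be the previous fit, with mean $m'$ and covariance $\Sigma'$. Its field is $h$, which is at least $\alpha/2$ on $T$. For a unit vector $x$ supported on $T$, (3.2) shows that $\xi=x\cdot(z-m')$ is sub-Gaussian under $\mu'$ with a constant parameter. Its square is therefore sub-exponential.

Thus each $\phi\in\{\pm\xi,\ \pm(\xi^2-\mathbb E_{\mu'}\xi^2)\}$ satisfies $\log\mathbb E_{\mu'}e^{t\phi}\le Ct^2$ for $0\le t\le c$. The Gibbs variational inequality gives

$$
t\,\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\mu')+Ct^2\le\delta^2+Ct^2 .
$$

Taking $t=c\delta$ gives $\mathbb E_\mu\phi\le C\delta$. Hence $\|(\Sigma-\Sigma')_{TT}\|_{\rm op}\le C\delta$. Including the input and numerical errors,

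$$
\Omega=m_Tm_T^\top+\Xi,\qquad\|\Xi\|_{\rm op}\le C(\delta+\epsilon d_0)\le Cd_0/\sqrt K .
$$

Here $|T\triangle\mathcal N_0|\le C\Delta\le d_0/2$. The unit vector $v=\mathbf 1/\sqrt{|T|}$ therefore has $b:=v\cdot m_T\ge c\sqrt{d_0}$. We can write

$$
u_T=\frac{m_T+\Xi v/b}{\sqrt{1+v^\top\Xi v/b^2}} .
$$

For large $K$ we have $|v^\top\Xi v|\le b^2/2$. It follows that $\|u_T-m_T\|\le C\|\Xi\|_{\rm op}/\sqrt{d_0}$, which proves (A.6).

Combining (A.3), (A.5), (A.6) and Lemma 3.4 gives

$$
\|u_T-m_T\|\le CK^{-1/4}r/\Delta,\qquad\max_{s\notin T}|u_s-m_s|\le CK^{-1/2}/\Delta .
$$

**Step 3: the new fit.** Both $h'$ and $w$ are feasible, so $\|h'-w\|\le2r$ and $\|(h'-w)_{T^c}\|_1\le128r^2/\alpha$. Step 2 gives

$$
(h'-w)\cdot(u-m)\le CK^{-1/4}r^2/\Delta .
$$

Near-optimality, (A.1), (A.2) and (A.5) now yield

$$
D(J',h')\le CK^{-1/4}r^2/\Delta.\tag{A.7}
$$

For large $K$, the last two inequalities in (A.4) therefore hold with $r/2$ in place of $r$.

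**Step 4: the new center.** By Lemma 3.3, Jensen's inequality and (A.7),

$$
\|h'+J'_\flat m-w\|\le CK^{-1/8}r .
$$

In particular $\|J'_\flat m\|\le3r$. The matrix $J'_\flat$ is nonnegative with row sums at most $\lambda$, so Lemma 3.4 gives

$$
\|J'_\flat(\widetilde m-m)\|\le\frac C{d_0}\|J'_\flat m\|+C\epsilon\sqrt p\le CK^{-1/4}r .
$$

The new $\bar w$ is thus within $r/2$ of $w$ for large $K$. This completes the induction.

**Step 5: the output.** At termination, $r^2<\sqrt K\Delta\nu$. By (A.4) and Lemma 3.2(b),

$$
\|\bar w-w\|^2\le\sqrt K\Delta\nu,\qquad D(J',h')\le\sqrt K\nu,\qquad\|J'-J\|^2\le C\sqrt K\nu.\tag{A.8}
$$

Thresholding at $\alpha/2$ at most doubles each coordinate error. It misclassifies at most $4\|\bar w-w\|^2/\alpha^2$ nodes.

It remains to restore the signs. Lemma 3.4 gives $m_o\ge\frac12\tanh\alpha$. Every expert $s$ then has $|\rho_{so}|\ge m_sm_o>\epsilon$, so $\operatorname{sgn}\widehat\rho_{so}=\sigma_s\sigma_o$. The expert signs are therefore correct up to the common factor $\sigma_o$.

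A true edge can receive the wrong sign only if $|\rho_{st}|\le\epsilon$. By (F1), this forces $|J_{st}|\le2\epsilon$. Such edges change the error in norm by at most $C\sqrt\nu$. The total error in the theorem is thus at most $C\sqrt K\nu\le K\nu$.

**Step 6: running time.** There are $O(\log(1/\epsilon))$ rounds. The second derivative of $A$ in any one parameter lies in $[0,1]$. Forward differences and (F4) therefore give all first and second moments to inverse-polynomial accuracy in polynomial time.

Each feasible set is an explicit bounded polytope, possibly intersected with a ball. Its diameter and the gradient of the concave objective are polynomially bounded. Projected gradient ascent with these approximate gradients reaches accuracy $\nu$ in polynomial time. A union bound over the calls to (F4) gives the stated failure probability. This proves Theorem 3.2.

For Corollary 3.1, suppose a second model, with $d_0'$ experts, has the same $\rho$. Run the algorithm on $\widehat\rho=\rho$ with exact computations and small $\epsilon$. Proposition 1 applies to both models with the same set $\mathcal S$, so

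$$
d_0'\ge d_0-C\Delta\ge\tfrac32K\Delta .
$$

Both models satisfy (3.7) once $\nu\le1/2$. As $\epsilon\to0$, the common output converges to both of them, up to the sign of $w$. ∎

### A.8 Proof for Theorem 4.1

Name the classes so that $\sigma_o=1$, and reverse classifiers so that the model is a ferromagnet. Then $\mathbb Ef_o=m_o\tanh\theta_0$, with $m_o\ge c$.

Pinsker's inequality and (A.8) give $|m'_o-m_o|\le C\sqrt{K\nu}$. If $K\nu$ is small, it follows that $|\widehat\theta_0-\theta_0|\le C\sqrt{K\nu}$. Otherwise the same bound follows from $|\widehat\theta_0-\theta_0|\le2\lambda$.

By (A.8) and (3.7), the vector $\widehat w-w$ has at most $2d_0$ nonzero entries, and

$$
\|\widehat w-w\|_1\le C(\sqrt K\Delta\nu d_0)^{1/2}\le CK^{-1/4}d_0 .
$$

Put $\eta=|\widehat\theta_0-\theta_0|+\|\widehat w-w\|_1$ and $L=\theta_0+w\cdot f$. The excess risk equals $\mathbb E[|\tanh L|\,\mathbf 1\{\widehat f_B\ne f_B\}]$. If the two classifiers disagree, then $|L|\le\eta$, and so

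$$
w\cdot z\le\lambda+\eta\le\tfrac12\,w\cdot m .
$$

The last inequality holds for large $K$, because $w\cdot m\ge d_0\alpha\tanh\alpha$. By (3.2), this event has probability at most $e^{-cd_0}$.

The excess risk is therefore at most $\eta e^{-cd_0}\le Cd_0\sqrt{K\nu}\,e^{-cd_0}$. Decreasing $c$ absorbs the factor $d_0$. ∎

### A.9 Proof for Theorem 4.2

Reversing classifiers does not affect the statement, so assume the model is a ferromagnet. Let $x=(B,b)$ be a parameter direction, with $B$ supported on the edges and $b$ on $\mathcal N_0$. Put $F=\sum_{s<t}B_{st}z_sz_t+b\cdot z$. Then $(Gx)_{st}=\operatorname{Cov}(z_sz_t,F)$, so

$$
x^\top I_{\rm lab}x=\operatorname{Var}F,\qquad x^\top I_{\rm agr}x=\operatorname{Var}F-\min_q\operatorname{Var}(F-q).
$$

The minimum is over linear combinations $q$ of the products $z_sz_t$. This proves the upper bound.

Let $v=\mathbf 1_{\mathcal N_0}/\sum_{s\in\mathcal N_0}m_s$ and $b'=b-\frac12(b\cdot m)v$. Then $v\cdot m=1$, $\|v\|^2\le C/d_0$ and $\|b'\|\le C\|b\|$. Expanding around $m$ gives

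$$
(v\cdot z)(b'\cdot z)=\text{const}+b\cdot z+[v\cdot(z-m)]\,[b'\cdot(z-m)] .
$$

Take $q=\sum_{s<t}B_{st}z_sz_t+(v\cdot z)(b'\cdot z)$. Cauchy–Schwarz and the fourth-moment bounds implied by (3.2) give

$$
\operatorname{Var}(F-q)\le C\|v\|^2\|b'\|^2\le C\|b\|^2/d_0 .
$$

By (P3), $\|Bm\|^2\le2\Delta\|B\|^2$. Lemma 3.2(a) then gives $\|b\|^2\le C\Delta\operatorname{Var}F$, which proves the lower bound. ∎

### A.10 Proof for Proposition 2

Put $d=\Delta+1$. Consider a zero-field clique on $d$ nodes with all couplings equal to $\beta$. Let $a(\beta)$ be its log-partition function, and let $\varrho(\beta)=a'(\beta)/\binom d2$ be its pair correlation. Convexity gives

$$
\beta a'(\beta)\ge a(\beta)-a(0)\ge\beta\binom d2-d\log2 .
$$

Hence $\varrho(\lambda/\Delta)\ge1-2\log2/\lambda\ge\tanh^2\alpha$. Since $\varrho(0)=0$, some $\beta\le\lambda/\Delta$ has $\varrho(\beta)=\tanh^2\alpha$.

Take two disjoint blocks of $d$ classifiers, and leave all other classifiers isolated. In the first model, one block consists of conditionally independent experts of weight $\alpha$, and the other is this clique. In the second model, exchange the blocks. In both models, $\rho_{st}=\tanh^2\alpha$ for distinct nodes in the same block, and every other off-diagonal entry is zero. ∎

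### A.11 Proof for Proposition 3

Take $\Gamma_{12}=-\frac p2\log\cosh2\alpha$, and put $a=\tanh2\alpha$. The four hidden states are then equally likely. So $P$ is a mixture of product laws with common means $-a,0,a$ and weights $\frac14,\frac12,\frac14$.

Let $P'$ be the even mixture of product laws with common means $\pm a/\sqrt2$. It has the same first and second moments as $P$. Writing $H$ for entropy, every Ising model $Q$ therefore satisfies

$$
\mathrm{KL}(P\|Q)=\mathrm{KL}(P'\|Q)+H(P')-H(P).
$$

A sign with mean $\sqrt v$ has entropy $\chi(v)=\log2-\sum_{j\ge1}v^j/(2j(2j-1))$, which is strictly concave in $v$. Conditioning on the mixture component gives

$$
H(P')-H(P)\ge p\Big[\chi(a^2/2)-\tfrac12\chi(0)-\tfrac12\chi(a^2)\Big]-\log4\ge cp-\log4 .\qquad∎
$$
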